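# A Square-Dini Threshold for the Stability of Geometric Scattering on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric scattering transform alternates absolute values with wavelets built from the Laplace–Beltrami operator. Its known stability to diffeomorphisms either assumes a bandlimited signal or rests on a commutator estimate that deteriorates exponentially at fine scales. We determine, on every compact manifold, how much of this deterioration is unavoidable. Under the original hypotheses, the worst-case constant at scale $2^j$ has order $2^{|j|/2}$. Suppose instead that the spectral profile of the wavelet has a derivative with modulus of continuity $\omega$. Then finite-depth networks are guaranteed to be Lipschitz stable on all of $L^2$ exactly when $\int_0^1\omega(t)^2\,dt/t<\infty$. The wavelet commutators are guaranteed to be uniformly bounded exactly when $\int_0^1\omega(t)\,dt/t<\infty$. In particular, some continuously differentiable profiles give an unstable one-layer network, and others give stable networks whose commutator bounds fail.

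## 1. Introduction

Mallat (2012) proposed the scattering transform as a tractable model of convolutional networks and proved that it is Lipschitz stable to small deformations of $\mathbb R^d$. The central step bounds the commutator of the wavelet transform with the deformation operator. Later work has tested the hypotheses of this theorem. Nicola and Trapasso (2023) located the regularity required of the deformation, and Getter and Trapasso (2026) showed that stability on $L^2$ fails when wavelets are replaced by wave packets.

Perlmutter, Gao, Wolf and Hirn (2020) carried the construction to compact manifolds. Their wavelets $\Psi_j$ come from a monotone function $G(\lambda)\le e^{-\lambda}$, on which no smoothness is imposed. They proved stability for bandlimited signals, a result extended by Chua and Yang (2024); see Chew et al. (2022) for general measure spaces. For arbitrary signals on a two-point homogeneous manifold of dimension $d$, their Theorem 4.3 and its corollary give
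$$\|[\Psi_j,V_\zeta]\|\le C\,2^{(d+1/2)|j|}A(\zeta),\qquad j\le0, \tag{1}$$
where $A(\zeta)$ measures the distortion of distances and volumes. They suggested that Mallat's almost orthogonality argument might remove the growth in $j$.

Whether it can be removed depends on the regularity of the filter. Lipschitz conditions on the frequency response are standard for graph and manifold networks (Gama et al., 2020; Wang et al., 2021), where the constants involve the size of the graph or a grouping of the spectrum. For abstract operators, Lipschitz functions do not preserve commutator bounds, whereas functions in the Besov class $B^1_{\infty,1}$ do (Peller, 1990; see Aleksandrov and Peller, 2011, for the history). Closest to our work, Frank (2026, Theorem 5) used lacunary polynomials to show that the Euclidean commutator $[f(x),g(-i\nabla)]$ is not controlled by the Lipschitz constants of $f$ and $g$. These counterexamples concern linear operators on $L^2$. As we shall see, a failed commutator bound does not imply that the network is unstable.

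In this paper we find the sharp growth of both the commutators and the sensitivity of the scattering coefficients. Section 2 defines these quantities. Section 3 gives the lower bounds, using wavelets that do not depend on the manifold. Section 4 shows that the lower bounds are attained on every manifold, and that the two quantities have different thresholds. The square-Dini threshold for the network is our main result. All proofs are in the appendices.

### 1.1 Notation

Throughout, $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$, with distance $r$. We put $P=\sqrt{-\Delta}$. Signals are real-valued, and $V_\zeta f=f\circ\zeta^{-1}$. Smooth vector fields act as derivations, and $\|X\|_{C^1}=\|X\|_\infty+\|\nabla X\|_\infty$. An operator norm without a subscript is taken on $L^2$. Positive constants $c,C$ may depend on $\mathcal M$ and the wavelet, but never on the scale, the signal or the deformation.

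## 2. Geometric wavelets and their stability constants

### 2.1 The scattering transform

Call $G:[0,\infty)\to[0,1]$ *admissible* if it is non-increasing, $G(0)=G(0+)=1$, and $G(\lambda)\le e^{-\lambda}$. The wavelets and low-pass filters of Perlmutter et al. are
$$\Psi_j=\psi(2^{j/2}P),\qquad \psi(s)=\big(G(s^2/2)^2-G(s^2)^2\big)^{1/2},\qquad A_J=G(2^JP^2).$$
We call $\psi$ the *profile*. By telescoping, $\sum_j\|\Psi_jf\|_2^2\le\|f\|_2^2$.

For a path $\mathbf j=(j_1,\dots,j_m)$, set
$$U[\mathbf j]f=\big|\Psi_{j_m}\cdots|\Psi_{j_1}f|\cdots\big|,\qquad \overline Sf(\mathbf j)=\|U[\mathbf j]f\|_1,\qquad S_J[\mathbf j]f=A_JU[\mathbf j]f,$$
with $U[\emptyset]f=f$. The transform $\overline S^Lf\in\ell^2$ collects the coefficients with $m\le L$. The windowed transform $S_J^Lf\in\ell^2(L^2)$ collects those with $m\le L$ and all $j_i\le J$.

### 2.2 Regularity of the profile

A *modulus* is a non-decreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(t)/t$ is non-increasing and $\omega(1)=1$. For a Lipschitz function $F$, with an everywhere defined representative $F'$ of its derivative, let
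$$\|F\|_{1,\omega}=\sup|F|+\sup|F'|+\sup_{s\ne t}\frac{|F'(s)-F'(t)|}{\omega(|s-t|)}.$$
The choice $\omega\equiv1$ gives the Lipschitz class. If $\omega(0+)=0$, finiteness of the norm implies $F\in C^1$.

Fix $\chi\in C_c^\infty(1/2,2)$ with $\sum_{\nu\in\mathbb Z}\chi(2^{-\nu}s)=1$ for $s>0$. We say that $G$ is *$\omega$-regular* if
$$\|\chi\,\psi(2^\nu\cdot)\|_{1,\omega}\le C2^{-|\nu|},\qquad \nu\in\mathbb Z.$$
The heat filter $G(\lambda)=e^{-\lambda}$, whose profile is $\psi_\circ(s)=(e^{-s^2}-e^{-2s^2})^{1/2}$, is $\omega$-regular for every $\omega$. Our rates are expressed through
$$\Omega_1(n)=\sum_{k=0}^n\omega(2^{-k}),\qquad \Omega_2(n)=\Big(\sum_{k=0}^n\omega(2^{-k})^2\Big)^{1/2}.$$
Since the summands are non-increasing,
$$\Omega_s(n')\le\frac{n'+1}{n+1}\,\Omega_s(n)\qquad\text{for } n'\ge n,\ s=1,2. \tag{2}$$

### 2.3 Two stability constants

We measure a diffeomorphism by its $C^1$ length
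$$|\zeta|=\inf\int_0^1\|X_t\|_{C^1}\,dt,$$
where the infimum runs over time-dependent vector fields whose time-one flow is $\zeta$. This is the analogue of $\|\tau\|_\infty+\|\nabla\tau\|_\infty$ for a small Euclidean deformation $\mathrm{id}+\tau$.

By Grönwall's inequality, the distortion $A(\zeta)$ and the maximal displacement $\|\zeta\|_\infty$ are at most $C|\zeta|$ when $|\zeta|\le1$. Lower bounds in terms of $|\zeta|$ therefore apply to both notions of size used by Perlmutter et al.

Taking suprema over $0<|\zeta|\le1$ and $\|f\|_2=1$, define
$$\mathcal C_j=\sup_\zeta\frac{\|[\Psi_j,V_\zeta]\|}{|\zeta|},\qquad \mathcal S_j=\sup_{\zeta,f}\frac{|\overline Sf(j)-\overline SV_\zeta f(j)|}{|\zeta|}.$$
A change of variables gives
$$\big|\|V_\zeta u\|_1-\|u\|_1\big|\le C|\zeta|\,\|u\|_2, \tag{3}$$
so $\mathcal S_j\le C(\mathcal C_j+1)$.

We call a transform $\Theta$ *stable* if $\|\Theta f-\Theta V_\zeta f\|\le C|\zeta|\,\|f\|_2$ for all $f\in L^2$ and $|\zeta|\le1$. Since $\int S_J[j]f=\overline Sf(j)$, stability of $\overline S^L$ or $S_J^L$ for any $L\ge1$ forces $\mathcal S_j$ to stay bounded as $j\to-\infty$.

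## 3. Lower bounds

### 3.1 Wavelets without regularity

Under the hypotheses of (1), exponential growth cannot be avoided. The following proposition is proved in Appendix A.

**Proposition 3.1.** *Every admissible $G$ satisfies $\mathcal S_j+\mathcal C_j\le C2^{|j|/2}$ for $j\le0$. For $G(\lambda)=e^{-\lambda}\mathbf 1_{[0,1/2]}(\lambda)$ and every $\mathcal M$, both constants are at least $c2^{|j|/2}$ for all sufficiently negative $j$.*

This example simply moves a frequency across a jump of the profile. That mechanism disappears once the profile is Lipschitz, and one might expect stability from then on.

### 3.2 Regular wavelets

The next theorem, proved in Appendix B, shows that this expectation is false.

**Theorem 3.2.** *For every modulus $\omega$ there is an admissible, $\omega$-regular $G_\omega$ such that, on every $\mathcal M$ and for all $j\le0$,*
$$\mathcal S_j\ge c\,\Omega_2(|j|)-C,\qquad \mathcal C_j\ge c\,\Omega_1(|j|)-C.$$

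The profile of $G_\omega$ is a small perturbation of the heat profile near a Cantor set of frequencies. A single wavelet $\Psi_j$ resolves on the order of $|j|$ generations of this set, and a suitable deformation interacts with all of them at once.

For the commutator, we use a signal whose energy density is a Riesz product. Such a signal has a very small $L^1$ norm, so first-order scattering coefficients barely see it. For the coefficients we need a signal of nearly constant size. We build one from products of unitary matrices, in the manner of the Rudin–Shapiro polynomials (Rudin, 1959), so that it is a common eigenvector of the commutators belonging to the different generations.

## 4. Sharpness of the lower bounds

Both rates in Theorem 3.2 are exact, on every manifold. The proof is in Appendix C.

**Theorem 4.1.** *Let $G$ be admissible and $\omega$-regular. Then for all $j\in\mathbb Z$,*
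$$\mathcal S_j\le C\,\Omega_2(|j|),\qquad \mathcal C_j\le C\,\Omega_1(|j|).$$
*If $\Omega_2(\infty)<\infty$, then $\overline S^L$ and $S_J^L$ are stable for all finite $L$ and $J$.*

The bound on $\mathcal C_j$ is in essence Peller's Besov estimate. The new point is that the commutator is smaller as a map from $L^2$ to $L^p$, $p<2$, and that a finite-depth network needs only this weaker bound.

Comparing the sums $\Omega_s$ with integrals gives the two thresholds.

**Corollary 4.2.** *Fix $\mathcal M$, a modulus $\omega$, a finite depth $L\ge1$, and $J\in\mathbb Z$.*

1. *The transform $\overline S^L$ is stable for every admissible $\omega$-regular $G$ if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$. The same holds for $S_J^L$.*
2. *One has $\sup_j\mathcal C_j<\infty$ for every such $G$ if and only if $\int_0^1\omega(t)\,dt/t<\infty$.*

The table lists some worst-case orders as $j\to-\infty$.

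| Profile | Commutator $\mathcal C_j$ | Coefficient $\mathcal S_j$ |
|---|---|---|
| no regularity | $2^{\lvert j\rvert/2}$ | $2^{\lvert j\rvert/2}$ |
| Lipschitz | $\lvert j\rvert$ | $\lvert j\rvert^{1/2}$ |
| $C^1$, $\omega(t)=(\log(e/t))^{-1/2}$ | $\lvert j\rvert^{1/2}$ | $(\log\lvert j\rvert)^{1/2}$ |
| $C^1$, $\omega(t)=(\log(e/t))^{-1}$ | $\log\lvert j\rvert$ | bounded |

In the last row, $G_\omega$ gives a network that is stable at every finite depth, although its commutator constants are unbounded. A uniform $L^2$ commutator bound, the route proposed after (1), therefore cannot establish all stable cases.

## 5. Conclusion

The growth in (1) can be lowered to $2^{|j|/2}$ for the $C^1$ length, and no further without assumptions on the filter. Among the classes $C^{1,\omega}$, the square-Dini condition is exactly what removes the bandlimit, finite-width and homogeneity restrictions at finite depth.

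Our thresholds concern classes of wavelets and do not classify individual ones. The upper bounds are proved for $|\zeta|$, not for the smaller quantity $A(\zeta)$. Their constants grow with $L$, and we make no claim of stability at infinite depth.

## Appendix A. The Proof of Proposition 3.1

We first record some facts that are also used in the later appendices.

**Flows.** Let $\zeta_t$ be the flow of $X_t$ and put $V_t=V_{\zeta_t}$. Then $\partial_tV_t=-X_tV_t$, so on smooth functions
$$[\Psi_j,V_1]=-\int_0^1V_1V_t^{-1}[\Psi_j,X_t]V_t\,dt. \tag{4}$$
If $\int\|X_t\|_{C^1}dt\le2$, the operators $V_t^{\pm1}$ are uniformly bounded on every $L^p$. Thus bounds for $[\Psi_j,X]$ in terms of $\|X\|_{C^1}$ give bounds for $[\Psi_j,V_\zeta]$ in terms of $|\zeta|$.

**Wave packets.** Fix an open set $O\subset\mathcal M$ carrying a smooth function $\rho$ with $|\nabla\rho|=1$, for instance the distance to a nearby point. Fix $a\in C_c^\infty(O)$ with $a\ge0$ and $\|a\|_2=1$. Let $\tilde a\in C_c^\infty(O)$ equal $1$ near the support of $a$. Put $h=2^{j/2}\le1$. Direct differentiation gives
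$$\|(h^2P^2-s^2)(ae^{is\rho/h})\|_2\le Ch,\qquad 1/2\le s\le2. \tag{5}$$
The images of $a\,dx$ and $a^2dx$ under $\rho$ have smooth, compactly supported densities. One integration by parts therefore shows that, for $\Phi\ge0$ of period $T$,
$$\int_{\mathcal M}a^\nu\,\Phi(\rho/h)\,dx=\Big(\int_{\mathcal M}a^\nu dx+O(hT)\Big)\operatorname{mean}\Phi,\qquad \nu=1,2. \tag{6}$$

*Proof of Proposition 3.1.* Since $\psi(s)\le e^{-s^2/2}$, we have $\|X\Psi_j\|\le Ch^{-1}\|X\|_\infty$. Taking adjoints, with $X^*=-X-\operatorname{div}X$, gives $\|\Psi_jX\|\le Ch^{-1}\|X\|_{C^1}$. The upper bounds follow from (4) and (3).

For the stated $G$, we have $\psi(s)=e^{-s^2/2}$ on $(2^{-1/2},1]$ and $\psi(s)=0$ for $s>1$. Let $\delta=\Lambda h$, where $\Lambda$ is a large constant and $h$ is small. Then
$$|\psi(s)-\psi(1\pm\delta)|\le C\delta^{-1}|s^2-(1\pm\delta)^2|\qquad\text{for all }s\ge0.$$
Let $f=a\cos((1-\delta)\rho/h)$. Let $\zeta$ be the flow of $-\tilde a\rho\nabla\rho$ at time $\log\frac{1+\delta}{1-\delta}$. Then $|\zeta|\le C\delta$ and
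$$V_\zeta f=(V_\zeta a)\cos((1+\delta)\rho/h).$$
Estimate (5) holds uniformly with $V_\zeta a$ in place of $a$. Hence
$$\|\Psi_jf-\psi(1-\delta)f\|_2+\|\Psi_jV_\zeta f\|_2\le C/\Lambda.$$
By (6), $\|f\|_1\ge c$. For large $\Lambda$, the coefficients $\overline Sf(j)$ and $\overline SV_\zeta f(j)$ thus differ by at least a positive constant, and $\mathcal S_j\ge c/h$. The bound for $\mathcal C_j$ follows from $\mathcal S_j\le C(\mathcal C_j+1)$. ∎

## Appendix B. The Proof of Theorem 3.2

### B.1 Construction of the wavelet

Let $Q\ge256$ be a power of two, to be fixed as a large absolute constant, and let $w_k=\omega(Q^{-k})$. On the digit set $\mathcal D=\{-3,\dots,8\}$ define
$$\mu(n)=\begin{cases}0,&n\le2,\\-1,&n=4,7,\\1,&n=3,5,6,8.\end{cases}$$
For $n\in\mathcal D^k$, let $\xi_n=\sum_{l\le k}n_lQ^{-l}$. These points are distinct multiples of $Q^{-k}$. Fix $\vartheta\in C_c^\infty(-1/2,1/2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1/4,1/4]$, and put
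$$b=\sum_{k\ge1}b_k,\qquad b_k(\xi)=w_kQ^{-k}\sum_{n\in\mathcal D^k}(1+\mu(n_k))\,\vartheta\big(Q^k(\xi-\xi_n)\big).$$

The bumps in $b_k$ are disjoint, and each bump in $b_{k+1}$ lies inside the plateau of a bump in $b_k$. Hence the derivatives $b_k'$ have disjoint supports. Also
$$|b_k'(\xi)-b_k'(\xi')|\le Cw_k\min(1,Q^k|\xi-\xi'|)\le C\omega(|\xi-\xi'|).$$
At most two values of $k$ contribute to $b'(\xi)-b'(\xi')$. So $\|b\|_{1,\omega}$ is bounded by an absolute constant.

The function $b$ is non-negative and supported in $[-9/Q,9/Q]$. Extending $n\in\mathcal D^N$ by zeros, we find
$$b(\xi_n)=b(0)+\sum_{k\le N}w_kQ^{-k}\mu(n_k). \tag{7}$$

Let $\eta>0$ be a small absolute constant. Define
$$G_\omega(s^2)^2=e^{-s^2}-\big(\psi_\circ(s)+\eta b(s-1)\big)^2\qquad\text{for }|s-1|\le1/10,$$
and $G_\omega(\lambda)=e^{-\lambda}$ elsewhere. This perturbs $e^{-\lambda}$ by $O(\eta)$ in Lipschitz norm on a compact interval, so $G_\omega$ is positive and decreasing. Since $b\ge0$, it is at most $e^{-\lambda}$. Thus $G_\omega$ is admissible.

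Its profile differs from $\psi_\circ$ only near $s=1$ and $s=\sqrt2$. There it is positive and of class $C^{1,\omega}$, so $G_\omega$ is $\omega$-regular. Because $1.1^2/2<0.9^2$,
$$m(\xi):=\psi(1+\xi)=\psi_\circ(1+\xi)+\eta b(\xi),\qquad|\xi|\le1/10.$$

### B.2 Reduction to the circle

Consider the circle $\mathbb R/2\pi Q^N\mathbb Z$ with its probability measure, and let $D=-i\,d/dx$. A *polynomial* means a trigonometric polynomial on this circle, so its spectrum lies in $Q^{-N}\mathbb Z$. Put $\kappa_s=(\sum_{k=1}^Nw_k^s)^{1/s}$. Since $\omega\le Qw_k$ on $[Q^{-k},Q^{1-k}]$,
$$\Omega_s(N\log_2Q)\le C_Q\,\kappa_s. \tag{8}$$
The theorem follows from the next two lemmas.

**Lemma B.1.** *If $Q$ is large enough, there is $\Lambda=\Lambda(Q)\ge1$ with the following property. For every $N\ge1$ there are polynomials $U_1,U_2$ with spectrum in $[0,6/Q]$, and real mean-zero polynomials $\tau_1,\tau_2$ with spectrum in $[-8/Q,8/Q]$ and $\|\tau_s'\|_\infty\le4\Lambda$, such that:*

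1. *$\|U_1\|_2=1$ and $\|[b(D),\tau_1]U_1\|_2\ge c\kappa_1$;*
2. *$\|U_2\|_\infty\le1$, $\|U_2\|_2^2\ge1/2$, and $i[b(D),\tau_2]U_2=\frac{\kappa_2}{6}(U_2+E)$ with $\|E\|_1\le1/20$.*

**Lemma B.2.** *Let $U$ and $\tau$ be polynomials with spectrum in $[-1/20,1/20]$. Suppose that $\|U\|_2\le1$ and that $\tau$ is real, has mean zero, and satisfies $\|\tau'\|_\infty\le4\Lambda$. Assume $hQ^N\le1$ and set*
$$\mathcal EU=ae^{i\rho/h}U(\rho/h),\qquad X=h\,\tilde a\,\tau(\rho/h)\nabla\rho.$$
*Then $\|X\|_{C^1}\le C$. Up to errors of $L^2$ norm $O(hQ^{2N})$,*
$$\Psi_j\mathcal EU=\mathcal E\big(m(D)U\big),\qquad[\Psi_j,X]\mathcal EU=\mathcal E\big(i[m(D),\tau](1+D)U\big).$$

*Proof of Theorem 3.2.* It suffices to treat $j\to-\infty$. Let $N$ be the largest integer with $Q^{3N}\le1/h$. The errors in Lemma B.2 and in (6) are then $o(1)$. By (2) and (8), $\kappa_s\ge c\,\Omega_s(|j|)$.

On $[-1/10,1/10]$, the function $m-\eta b$ agrees with a function in $C_c^\infty$. If $k_0$ is the convolution kernel of that multiplier, its commutator with $\tau_s$ has norm at most $\|\tau_s'\|_\infty\int|y\,k_0(y)|\,dy\le C$. Put $f_s=\mathcal E((1+D)^{-1}U_s)$, and let $X_s$ be the vector field associated with $\tau_s$. Then $\|f_s\|_2\le C$, and
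$$[\Psi_j,X_s]f_s=\eta\,\mathcal E\big(i[b(D),\tau_s]U_s\big)+O_{L^2}(1). \tag{9}$$

*The commutator.* Differentiating along the flow of $X_1$ gives
$$\|[\Psi_j,X_1]f_1\|_2\le\mathcal C_j\|X_1\|_{C^1}\|f_1\|_2.$$
Complex $f_1$ is allowed because complexification preserves operator norms on $L^2$. Lemma B.1(1), (9) and (6) now yield $\mathcal C_j\ge c\kappa_1-C$.

*The coefficient.* Let $f=\operatorname{Re}f_2$ and $\sigma=\operatorname{sgn}\Psi_jf$, and let $\zeta_t$ be the flow of $-X_2$. As $t\downarrow0$,
$$\|\Psi_jV_{\zeta_t}f\|_1-\|\Psi_jf\|_1\ge\langle\Psi_j(V_{\zeta_t}f-f),\sigma\rangle=t\langle\Psi_jX_2f,\sigma\rangle+o(t).$$
Moreover, $\langle X_2\Psi_jf,\sigma\rangle=-\int|\Psi_jf|\operatorname{div}X_2=O(1)$. Therefore
$$\langle[\Psi_j,X_2]f,\sigma\rangle\le C(\mathcal S_j+1). \tag{10}$$

Let $u=\operatorname{Re}\mathcal EU_2$. Since $|U_2|\le1$,
$$\operatorname{mean}|\operatorname{Re}(e^{ix}U_2)|\ge\operatorname{mean}\big(\operatorname{Re}(e^{ix}U_2)\big)^2=\tfrac12\|U_2\|_2^2\ge\tfrac14.$$
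By (6), $\|u\|_1\ge\|a\|_1/4-o(1)$.

For $Q$ larger than an absolute constant, $m(\xi)/((1+\xi)m(0))$ is within $1/20$ of $1$ on $[0,6/Q]$. Lemma B.2 and (6) then give
$$\|u-\Psi_jf/m(0)\|_1\le\|a\|_1/20+o(1).$$
Consequently
$$\langle u,\sigma\rangle\ge\|u\|_1-2\|u-\Psi_jf/m(0)\|_1\ge\tfrac3{20}\|a\|_1-o(1).$$
Also $\|\mathcal EE\|_1\le\|a\|_1/20+o(1)$. Taking real parts in (9) and using Lemma B.1(2), we obtain
$$\langle[\Psi_j,X_2]f,\sigma\rangle\ge\frac{\eta\kappa_2}{6}\Big(\frac{\|a\|_1}{10}-o(1)\Big)-C.$$
Together with (10), this proves $\mathcal S_j\ge c\kappa_2-C$. ∎

*Proof of Lemma B.2.* We have $\|\tau\|_\infty\le CQ^N$, which gives $\|X\|_{C^1}\le C$. As $\psi$ is Lipschitz,
$$(1+s)|\psi(s)-\psi(s_0)|\le C|s^2-s_0^2|\qquad\text{for } s\ge0,\ |s_0-1|\le1/10.$$
A polynomial $W$ with spectrum in $[-1/10,1/10]$ has at most $Q^N$ frequencies. Applying (5) to each of them gives
$$\big\|(1+hP)\big(\Psi_j\mathcal EW-\mathcal E(m(D)W)\big)\big\|_2\le ChQ^N\|W\|_2. \tag{11}$$
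This proves the first formula. Next, direct differentiation gives
$$\|X\mathcal EW-\mathcal E(i\tau(1+D)W)\|_2\le Ch\|\tau\|_\infty\|W\|_\infty\le ChQ^{2N}\|W\|_2. \tag{12}$$
To compute $\Psi_jX\mathcal EU$, apply (12) to $U$ and then (11) to $i\tau(1+D)U$. To compute $X\Psi_j\mathcal EU$, apply (11) to $U$, use $\|Xv\|_2\le CQ^N\|hPv\|_2$ on the error, and apply (12) to $m(D)U$. Subtracting gives the second formula. ∎

### B.3 The examples on the circle

The proof of Lemma B.1 uses the following bilinear estimate.

**Lemma B.3.** *If $U,\tau$ are polynomials and $\tau$ has spectrum in $[-1,1]$, then*
$$\|[b(D),\tau]U\|_1\le C_Q\,\kappa_2\|\tau'\|_2\|U\|_2.$$

*Proof.* Let $\tau_{(k)}$ be the part of $\tau$ with frequencies $2^{-k-1}<|\theta|\le2^{-k}$, for $0\le k\le N\log_2Q$. Take a smooth $\chi_0$ supported in $1/4<|t|<2$ and equal to $1$ on $1/2\le|t|\le1$. For each $\xi$, the function
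$$t\mapsto\chi_0(t)\Big(\frac{b(\xi+2^{-k}t)-b(\xi)}{2^{-k}t}-b'(\xi)\Big)$$
and its derivative are bounded by $C\omega(2^{-k})$. Its Fourier coefficients $c_{k,l}(\xi)$ on $[-\pi,\pi]$ therefore satisfy
$$\sum_l(1+l^2)|c_{k,l}(\xi)|^2\le C\omega(2^{-k})^2.$$
By Cauchy–Schwarz and Plancherel, $\sum_l\|c_{k,l}(D)U\|_2\le C\omega(2^{-k})\|U\|_2$. Testing on exponentials verifies the identity
$$i[b(D),\tau]U=\tau'\,b'(D)U+\sum_{k,l}\tau_{(k)}'(\cdot+2^kl)\,c_{k,l}(D)U.$$
The $L^1$ norm of the right side is at most
$$C\Big(\|\tau'\|_2+\sum_k\omega(2^{-k})\|\tau_{(k)}'\|_2\Big)\|U\|_2.$$
The $\tau_{(k)}'$ are orthogonal, so Cauchy–Schwarz and (8) finish the proof. ∎

We also use Theorem 2 of Bonami, Latała, Nayar and Tkocz (2020). It states that for positive integers with $n_{l+1}/n_l\ge3$, the Riesz products $R_k=\prod_{l\le k}(1+\cos n_lt)$, $R_0=1$, satisfy
$$\operatorname{mean}\Big|\sum_kv_kR_k\Big|\ge2\cdot10^{-5}\sum_k|v_k| \tag{13}$$
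for all finite real sequences $(v_k)$.

*Proof of Lemma B.1.* Put $z_k=e^{ixQ^{-k}}$. Let $\mathcal V$ be the de la Vallée-Poussin operator whose symbol is $1$ on $[-4/Q,4/Q]$ and vanishes outside $[-8/Q,8/Q]$, followed by removal of the mean. It has norm at most $1$ on $L^2$ and at most $4$ on $L^\infty$.

*Part 1.* Let $\epsilon_k\in\{0,1\}$ be the parity of $k$, and set
$$U_1=\prod_{k=1}^N\frac{z_k^{\epsilon_k}(1+z_k^3)}{\sqrt2},\qquad\Pi_k=\prod_{l=k}^N\big(1+\cos(3Q^{-l}x)\big),\qquad d_k=\Pi_k-\Pi_{k+1},$$
with $\Pi_{N+1}=1$. Then $|U_1|^2=\Pi_1=1+\sum_kd_k$, so $\|U_1\|_2=1$.

Let $\partial_l$ differentiate only the factor that depends on $z_l$, and put $v_l=(-1)^lw_l$. By (7),
$$b(D)U_1=c_0U_1-\frac i3\sum_lv_l\,\partial_lU_1$$
for a real constant $c_0$. Put $\Theta=\sum_kv_kd_k$. Since $d_k'=\sum_{l\ge k}\partial_ld_k$, every real polynomial $\tau$ satisfies
$$\begin{aligned}3\langle i[b(D),\tau]U_1,U_1\rangle&=-\operatorname{mean}\Big(\tau\sum_lv_l\partial_l\Pi_1\Big)\\&=\operatorname{mean}(\tau'\Theta)-\sum_{k<l}(v_l-v_k)\operatorname{mean}(\tau\,\partial_ld_k).\end{aligned}$$

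For $k<l$, the polynomial $\partial_ld_k$ has $L^1$ norm at most $3Q^{-l}$ and has no spectrum in $(-2Q^{-k},2Q^{-k})$. By Bohr's inequality, its mean-zero primitive has $L^1$ norm at most $CQ^{k-l}$. The last sum is therefore at most $CQ^{-1}\kappa_1\|\tau'\|_\infty$ in absolute value, with $C$ absolute.

For $1\le k\le N$, the coefficient of $\Pi_k$ in $\Theta$ is $v_k-v_{k-1}$, where $v_0=0$. It has absolute value at least $w_k$, so (13) gives $\|\Theta\|_1\ge2\cdot10^{-5}\kappa_1$. Choose $\tau_1'=\mathcal V(\operatorname{sgn}\Theta)$. As $\mathcal V\Theta=\Theta$, we have $\operatorname{mean}(\tau_1'\Theta)=\|\Theta\|_1$. Part 1 follows when $Q$ is large.

*Part 2.* For $r=0,1,2$, let $e_r(z)=z^r+\mu(r+3)z^{r+3}$. The matrix
$$M(z)=\frac12\begin{pmatrix}e_0(z)&e_1(z)\\e_1(z)&e_2(z)\end{pmatrix}=\begin{pmatrix}1&0\\0&z\end{pmatrix}\cdot\frac12\begin{pmatrix}1+z^3&1-z^3\\1-z^3&1+z^3\end{pmatrix}\cdot\begin{pmatrix}1&0\\0&z\end{pmatrix}$$
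is unitary for $|z|=1$. Hence some entry $U_2$ of $M(z_1)\cdots M(z_N)$ satisfies $\|U_2\|_\infty\le1$ and $\|U_2\|_2^2\ge1/2$. This entry is a linear combination of products $\prod_ke_{r_k}(z_k)$.

By (7), the operator $w_k^{-1}Q^k[b(D),z_k^3-z_k^{-3}]$ acts only on the $k$th factor of such a product, by the rule
$$z^n\mapsto(\mu(n+3)-\mu(n))z^{n+3}-(\mu(n-3)-\mu(n))z^{n-3},\qquad0\le n\le5.$$
This sends $z^r$ to $\mu(r+3)z^{r+3}$ and $z^{r+3}$ to $\mu(r+3)z^r$. It therefore fixes each $e_r$, and so it fixes $U_2$. Consequently,
$$\tau_0=\frac1{3\kappa_2}\sum_{k=1}^Nw_kQ^k\sin(3Q^{-k}x)\qquad\text{satisfies}\qquad i[b(D),\tau_0]U_2=\frac{\kappa_2}6U_2.$$

It remains to make the derivative bounded. Expanding the fourth power of the lacunary sum $\tau_0'=\kappa_2^{-1}\sum_kw_k\cos(3Q^{-k}x)$ gives $\|\tau_0'\|_4\le1$. Define
$$\tau_2'=\mathcal V\big(\max(-\Lambda,\min(\Lambda,\tau_0'))\big).$$
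Then $\|\tau_2'\|_\infty\le4\Lambda$. Since $\mathcal V\tau_0'=\tau_0'$, we also have $\|\tau_2'-\tau_0'\|_2\le1/\Lambda$. Lemma B.3, applied to $\tau_2-\tau_0$, gives Part 2 once $\Lambda$ is large in terms of $Q$. ∎

## Appendix C. The Proof of Theorem 4.1

Let $\lambda_1$ be the first positive eigenvalue of $-\Delta$, and let $0<h\le2\lambda_1^{-1/2}$. Put
$$H=-h^2\Delta,\qquad Z=(1+H)^{-1},\qquad K=\max(0,\lceil\log_2(1/h)\rceil),\qquad\omega_n=\omega(2^{-n}).$$
The operator $Z$ is a contraction on every $L^p$. By elliptic regularity, $(h\nabla)^aZ^n$ is bounded on $L^2$, uniformly in $h$, for $a\le2n$.

Integration by parts gives
$$[H,X]=(h\nabla)^*T\,h\nabla+(\operatorname{div}X)H,\qquad T=\nabla X+(\nabla X)^t-(\operatorname{div}X)I.$$
Since $[Z,X]=-Z[H,X]Z$,
$$[Z,X]=-Z(h\nabla)^*T\,h\nabla Z-Z(\operatorname{div}X)(1-Z),\qquad\|[Z,X]\|\le C\|X\|_{C^1}. \tag{14}$$

The main step is an estimate at a single scale.

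**Lemma C.1.** *Let $F$ be real with $\|F\|_{1,\omega}\le1$, let $\|X\|_{C^1}\le1$, and let $1<p<2$. For smooth $f$,*
$$\|[F(Z),X]Zf\|_2\le C\,\Omega_1(K)\|f\|_2,\qquad\|[F(Z),X]Zf\|_p\le C_p\,\Omega_2(K)\|f\|_2.$$

### C.1 Deduction of the theorem

We use two classical results.

- The multiplier theorem (Seeger and Sogge, 1989): if $\theta(0)=0$ and $|s^a\theta^{(a)}(s)|\le1$ for $s>0$ and $a\le d+1$, then $\|\theta(P)\|_{L^t\to L^t}\le C_t$ for $1<t<\infty$.
- The maximal theorem (Stein, 1970): $\|\sup_{t>0}|e^{t\Delta}f|\|_2\le C\|f\|_2$.

Let $Y=Z(1-Z)$. Below, $\sum_h$ runs over the values $h\in2^{\mathbb Z/2}$ in the allowed range. The multiplier theorem and Khintchine's inequality give the first of the following bounds. The second holds because $Z$ is an average of heat operators, and the third follows from the spectral theorem:
$$\Big\|\Big(\sum_h|Yu|^2\Big)^{1/2}\Big\|_t\le C_t\|u\|_t,\qquad\Big\|\sup_h|Zf|\Big\|_2\le C\|f\|_2,\qquad\sum_h\|h\nabla Zf\|_2^2\le C\|f\|_2^2. \tag{15}$$

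**Choice of $p$.** Let $\theta$ be $1$-Lipschitz and supported in $[1/2,2]$. Mollification writes $\theta=\sum_{n\ge0}\theta_n$, with $\theta_n$ supported in $[1/4,4]$, $\|\theta_n\|_\infty\le C2^{-n}$ and $\|\theta_n\|_{C^{d+1}}\le C2^{nd}$. Interpolating between $L^2$ and $L^{4/3}$ and summing in $n$, we find $p\in(1,2)$, depending only on $d$, such that
$$\|\theta(hP)\|_{L^p\to L^p}\le C. \tag{16}$$
Fix this $p$, and define $q$ by $1/q=1/p-1/2$.

**One wavelet.** Write $\Psi_j=\sum_\nu\psi_\nu(2^{j/2-\nu}P)$, where $\psi_\nu=\chi\,\psi(2^\nu\cdot)$. A term vanishes unless $h=2^{j/2-\nu}$ lies in the allowed range. In that case
$$\psi_\nu(hP)=F_\nu(Z)ZY,$$
where $F_\nu$ is supported in $[1/5,4/5]$ and $\|F_\nu\|_{1,\omega}\le C2^{-|\nu|}$. We have
$$[\psi_\nu(hP),X]=[F_\nu(Z),X]ZY+F_\nu(Z)[Z^2-Z^3,X]. \tag{17}$$
Here $K\le|j|+|\nu|+1$, so (2) gives $\Omega_s(K)\le(|\nu|+2)\Omega_s(|j|)$. Apply Lemma C.1 to the first term of (17) and (14) to the second, and sum over $\nu$. For $\|X\|_{C^1}\le1$ this gives
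$$\|[\Psi_j,X]\|\le C\Omega_1(|j|),\qquad\|[\Psi_j,X]\|_{L^2\to L^p}\le C\Omega_2(|j|).$$
The bounds on $\mathcal C_j$ and $\mathcal S_j$ follow from (4) and (3).

**All wavelets.** Assume now that $\Omega_2(\infty)<\infty$. We claim that
$$\sum_j\|\Psi_ju\|_p^2\le C\|u\|_p^2,\qquad\sum_j\|[\Psi_j,V_\zeta]f\|_p^2\le C|\zeta|^2\|f\|_2^2. \tag{18}$$
Since $p\le2$, the $\ell^2(L^p)$ norm is at most the $L^p(\ell^2)$ norm. The first claim therefore follows from the factorization of $\psi_\nu(hP)$, (16) and (15).

For the second claim, by (4) it suffices to bound (17) in $\ell^2_h(L^p)$ by $C2^{-|\nu|}\|f\|_2$ when $\|X\|_{C^1}\le1$. By Lemma C.1, the first term of (17) contributes at most $C2^{-|\nu|}\|Yf\|_2$, which is square summable.

Put $\gamma=\operatorname{div}X$. Expand the second term by the Leibniz rule and (14). Using (16) for $F_\nu(Z)(1-Z)^{-1}$, we bound its $L^p$ norm by
$$C2^{-|\nu|}\Big(\|h\nabla Zf\|_2+\|Yf\|_2+\|Y(\gamma f)\|_2+\|Y(\gamma Zf)\|_p\Big).$$
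The first three summands are square summable by (15).

For the last summand we use the usual paraproduct splitting. With $u=Zf$, write $Y(\gamma u)=u\,Y\gamma+[Y,u]\gamma$. Hölder's inequality and (15) give
$$\sum_h\|u\,Y\gamma\|_p^2\le\Big\|\sup_h|Zf|\Big\|_2^2\,\Big\|\Big(\sum_h|Y\gamma|^2\Big)^{1/2}\Big\|_q^2\le C\|f\|_2^2.$$
Furthermore, $[Y,u]=(1-Z)[Z,u]-[Z,u]Z$, and
$$[Z,u]v=-Z(h\nabla)^*(Zv\;h\nabla u)+Z\langle h\nabla u,h\nabla Zv\rangle.$$
The $L^q$ elliptic estimate gives $\|h\nabla Zv\|_q\le C\|v\|_\infty$. Hence $\|[Y,u]\gamma\|_p\le C\|h\nabla Zf\|_2$, which is square summable. This proves (18).

**All layers.** Put
$$e_m=\Big(\sum_{\mathbf j\in\mathbb Z^m}\|U[\mathbf j]V_\zeta f-V_\zeta U[\mathbf j]f\|_p^2\Big)^{1/2}.$$
The absolute value is $1$-Lipschitz and commutes with $V_\zeta$. Also $\sum_{\mathbf j\in\mathbb Z^m}\|U[\mathbf j]f\|_2^2\le\|f\|_2^2$. So (18) gives
$$e_0=0,\qquad e_{m+1}\le Ce_m+C|\zeta|\,\|f\|_2.$$
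Together with (3), this proves that $\overline S^L$ is stable.

Finally, $A_J$ has a smooth kernel because $G(\lambda)\le e^{-\lambda}$. It therefore maps $L^p$ to $L^2$ and satisfies $\|A_J(V_\zeta-I)\|\le C_J|\zeta|$. Hence $S_J^L$ is stable as well. This proves Theorem 4.1, given Lemma C.1. ∎

### C.2 The proof of Lemma C.1

Normalize $\|f\|_2=1$.

**Step 1: decomposing the filter.** Let $\varphi$ be a real, even Schwartz function of integral one with spectrum in $[-1,1]$. Put
$$F_{\le n}=F*2^n\varphi(2^n\cdot),\qquad F_{>n}=F-F_{\le n},\qquad F_0=F_{\le0},\qquad F_n=F_{\le n}-F_{\le n-1}.$$
Taylor's formula gives
$$\|F_{>n}\|_\infty\le C2^{-n}\omega_n,\qquad\|F_{>n}'\|_\infty\le C\omega_n.$$
Each $F_n$ is entire of exponential type $2^n$. Hence $|F_n|\le C2^{-n}\omega_n$ on the boundary $\Gamma_n$ of the rectangle $[-1,2]\times[-2^{-n},2^{-n}]$.

Write $R_w=(w-Z)^{-1}$. On $\Gamma_n$ we have $\|R_w\|\le2^n$, and the spectral theorem gives
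$$\int_{\Gamma_n}\|R_wu\|_2^2\,|dw|\le C2^n\|u\|_2^2,\qquad\int_{\Gamma_n}\|R_w^2u\|_2^2\,|dw|\le C2^{3n}\|u\|_2^2. \tag{19}$$
We also have the identities
$$[R_w,X]=R_w[Z,X]R_w=[Z,X]R_w^2+R_w[Z,[Z,X]]R_w^2. \tag{20}$$
Insert the first identity into Cauchy's formula and apply Cauchy–Schwarz in $w$. By (14) and (19), $\|[F_n(Z),X]\|\le C\omega_n$. Moreover,
$$\|[F_{>K}(Z),X]Z\|\le2\|F_{>K}\|_\infty\|XZ\|\le C.$$
Summing over $n\le K$ proves the $L^2$ bound.

**Step 2: localization.** Let $r_k=2^kh$. Choose nested partitions of $\mathcal M$ whose cells at level $k<K$ have diameter at most $Cr_k$ and volume at least $cr_k^d$ (Christ, 1990). For $k\ge K$, use the trivial partition. Let $\mathbb E_k$ average over the cells of level $k$, and put
$$[u]_k=(\mathbb E_k|u|^2)^{1/2}.$$
Let $\mathsf Mu$ be the square root of the Hardy–Littlewood maximal function of $|u|^2$. We claim that, pointwise and for $n\le k$,
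$$\mathbb E_k\int_{\Gamma_n}|R_wu|^2\,|dw|\le C2^n(\mathsf Mu)^2,\qquad[F_n(Z)u]_k\le C2^{-n}\omega_n\,\mathsf Mu. \tag{21}$$

For $k\ge K$ this follows from Step 1. For $k<K$ we use the method of Combes and Thomas (1973). Fix $x$ and let $\phi=-r(x,\cdot)/(12r_k)$. The quadratic form of $e^\phi(1+H)e^{-\phi}$ differs from that of $1+H$ by a relative error at most $2^{-k}/4$. Hence $E=e^\phi Ze^{-\phi}-Z$ has norm at most $2^{-k-1}$.

For $w\in\Gamma_n$, the Neumann series gives
$$e^\phi R_we^{-\phi}=R_w+R_wE_wR_w,\qquad E_w=E(1-R_wE)^{-1},\qquad\|E_w\|\le2^{-n}.$$
By Cauchy's formula and (19), it follows that
$$\|e^\phi R_wu\|_2\le2\|R_we^\phi u\|_2,\qquad\|e^\phi F_n(Z)u\|_2\le C2^{-n}\omega_n\|e^\phi u\|_2.$$
On the cell containing $x$ we have $e^\phi\ge c$, while $\|e^\phi u\|_2^2\le Cr_k^d\,\mathsf Mu(x)^2$. This proves (21).

**Step 3: decomposing the vector field.** We can write $X=X_{-1}+\sum_{k=0}^KX_k$ so that
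$$\|X_{-1}\|_\infty\le Ch,\qquad\|X-X_{-1}\|_{C^1}\le C,\qquad|\nabla^aX_k|\le r_k^{1-a}\beta_k\quad(0\le a\le4).$$
Here $\beta_k$ is constant on the cells of level $k$, and
$$\beta_k\le C,\qquad\Big\|\Big(\sum_k\beta_k^2\Big)^{1/2}\Big\|_q\le C_q\quad(2\le q<\infty). \tag{22}$$

To see this, use a partition of unity to work in a chart. Let $X^{(k)}$ be the mollification of $X$ by an even bump at scale $cr_k$. Take $X_{-1}=X-X^{(0)}$, $X_k=X^{(k)}-X^{(k+1)}$ for $0\le k<K$, and $X_K=X^{(K)}$. Let $\beta_k$ be the smallest cellwise constant that satisfies the derivative bounds.

For $k<K$, each $r_k^{a-1}\partial^aX_k$ is the convolution of $\nabla X$ with an $L^1$-normalized dilate of a fixed mean-zero test function. For $a=0$ this uses the evenness of the bump. Sobolev's inequality bounds a supremum over a cell by local $L^2$ averages of finitely many such convolutions. Thus (22) follows from the Euclidean Littlewood–Paley area integral estimate. The boundedly many levels comparable to the size of the chart need only $\beta_k\le C$.

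The operator $[\Delta,X_k]$ has order two, and its coefficients of order $a\ge1$ contain at most $3-a$ derivatives of $X_k$. The operator $[\Delta,[\Delta,X_k]]$ has order three, with at most $5-a$ such derivatives. Both annihilate constants. Therefore
$$|[H,X_k]v|\le C\beta_k\sum_{a\le2}|(h\nabla)^av|,\qquad|[H,[H,X_k]]v|\le C2^{-k}\beta_k\sum_{a\le3}|(h\nabla)^av|. \tag{23}$$

**Step 4: expanding the commutator.** Since $\|X_{-1}Z\|\le C$, the field $X_{-1}$ contributes $O(1)$. For $k\ge0$, the second identity in (20) gives
$$[F(Z),X_k]=[Z,X_k]F'(Z)-[Z,X_k]F_{>k}'(Z)-X_kF_{>k}(Z)+\sum_{n\le k}\mathcal R_{n,k}+F_{>k}(Z)X_k, \tag{24}$$
where
$$\mathcal R_{n,k}=\frac1{2\pi i}\int_{\Gamma_n}F_n(w)\,R_wZ^2[H,[H,X_k]]Z^2R_w^2\,dw.$$
We apply (24) to $Zf$, pair with a smooth $\sigma$ satisfying $\|\sigma\|_{p'}\le1$, and sum over $0\le k\le K$.

Put $\sigma^*=\mathsf M\sigma+\mathsf MZ\sigma+\mathsf MZ^2\sigma$. As $p'>2$, we have $\|\sigma^*\|_{p'}\le C$. With $1/q=1/p-1/2$, Cauchy–Schwarz, Hölder and (22) give, for any functions $f_k$,
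$$\sum_k\int\beta_k|f_k|\,\sigma^*\le C\Big(\sum_k\|f_k\|_2^2\Big)^{1/2}. \tag{25}$$

The first terms of (24) sum to $[Z,X-X_{-1}]F'(Z)$, which is bounded by (14).

For the second term, use $[Z,X_k]=-Z[H,X_k]Z$ and (23). For the third, use $|X_kv|\le2^k\beta_k|h\nabla v|$. Each pairing is at most $\int\beta_k|f_k|\sigma^*$ with $\|f_k\|_2\le C\omega_k$. By (25), these terms contribute at most $C\Omega_2(K)$.

For the fourth term, let
$$\Phi_n^2=\sum_{a\le3}\int_{\Gamma_n}|(h\nabla)^aZ^3R_w^2f|^2\,|dw|,$$
so that $\|\Phi_n\|_2\le C2^{3n/2}$ by (19). Apply (23), then Cauchy–Schwarz in $w$ and on each cell of level $k$, then (21). This gives
$$|\langle\mathcal R_{n,k}Zf,\sigma\rangle|\le C2^{-k-n/2}\omega_n\int\beta_k[\Phi_n]_k\,\sigma^*.$$
After summing over $n\le k$, we may use (25) with $\|f_k\|_2\le C\sum_{n\le k}2^{n-k}\omega_n$. By Young's inequality, the contribution is again at most $C\Omega_2(K)$.

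**Step 5: the last term.** Let $g=|h\nabla Zf|$ and $g_k=[g]_k$. Writing $F_{>k}=\sum_{l\ge1}F_{k+l}$ and using (21), we get
$$\sum_k|\langle X_kZf,F_{>k}(Z)\sigma\rangle|\le C\sum_{l\ge1}2^{-l}\sum_k\omega_k\int[\beta_kg]_{k+l}\,\sigma^*. \tag{26}$$
Fix $l$. Because $\beta_k$ is bounded and constant on the cells of level $k$,
$$[\beta_kg]_{k+l}=[\beta_kg_k]_{k+l}\le[\beta_k]_{k+l}\,g_{k+l}+C\delta_k,\qquad\delta_k=[g_k-g_{k+l}]_{k+l}.$$
The dual form of Doob's inequality gives
$$\Big\|\sum_k\mathbb E_{k+l}\beta_k^2\Big\|_{q/2}\le C\Big\|\sum_k\beta_k^2\Big\|_{q/2}.$$
So (25) remains valid with $[\beta_k]_{k+l}$ in place of $\beta_k$. The first summand therefore contributes at most $C\Omega_2(K)$ to the inner sum in (26).

The term $\delta_k$ measures how much $g$ concentrates between levels $k+l$ and $k$. Concentration lowers the $L^p$ norm, which limits how often it can occur. Precisely, since $p<2$,
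$$1-t^p+\tfrac p2(t^2-1)\ge c_p(t-1)^2,\qquad t\ge0.$$
On a cell where $g_{k+l}>0$, take $t=g_k/g_{k+l}$ and use $\mathbb E_{k+l}t^2=1$. This yields
$$c_p\,g_{k+l}^{p-2}\delta_k^2\le g_{k+l}^p-\mathbb E_{k+l}g_k^p.$$
On the remaining cells, $\delta_k=0$.

Let $g^*=\sup_ng_n$. Doob's weak-type inequality for $g^2$ gives $\|g^*\|_p\le C$. Integrating the last display and telescoping in $k$, we find
$$\int(g^*)^{p-2}\sum_k\delta_k^2\le C\sum_{k=0}^K\big(\|g_{k+l}\|_p^p-\|g_k\|_p^p\big)\le Cl.$$
By Hölder's inequality,
$$\Big\|\Big(\sum_k\delta_k^2\Big)^{1/2}\Big\|_p^2\le\|g^*\|_p^{2-p}\int(g^*)^{p-2}\sum_k\delta_k^2\le Cl.$$
Hence $\sum_k\omega_k\int\delta_k\sigma^*\le C\sqrt l\,\Omega_2(K)$. Since $\sum_l2^{-l}\sqrt l<\infty$, the right side of (26) is at most $C\Omega_2(K)$. Taking the supremum over $\sigma$ proves the $L^p$ bound. ∎
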